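# Online Learning and the Complexity of (Star-)Convex Optimization: Deterministic Optimality, Randomization, and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret bound for online linear optimization is also a convergence bound for convex, and even star-convex, minimization. We determine how much this route can lose, over all feasible sets and all norms. Let $H$ be the number of rounds needed to bring the average regret below a fixed constant. First, we show that every deterministic first-order method needs $H^{1-o(1)}$ queries to minimize a Lipschitz convex function to a comparable accuracy. Thus Follow-the-Regularized-Leader is nearly optimal among deterministic methods in every geometry. Second, we show that this fails for randomized methods. They always need $\Omega(H^{1/3})$ queries, and there are geometries in which $O(H^{1/3})$ suffice, even for star-convex objectives. The largest possible gain from randomization at fixed accuracy is therefore cubic. A polynomial gain occurs even on the unit ball of a normed space.

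## 1. Introduction

Much of first-order optimization is analyzed through regret. Joulani, György and Szepesvári (2017) gave a modular form of this analysis for Mirror Descent (MD) and Follow-the-Regularized-Leader (FTRL). They observed that it uses very little convexity, so the same bounds hold for star-convex functions and, up to a factor $1/\tau$, for $\tau$-star-convex ones.

This leaves the converse open. An optimizer faces one fixed function, sees its values, and pays nothing for poor queries. An online learner has none of these advantages. Can an optimizer use them to do substantially better?

For $\ell_p$ balls with the matching norm, the answer is no in high dimension, with or without randomization (Nemirovski and Yudin, 1983; Braun et al., 2017). For general geometries, MD is nearly optimal as an *online* algorithm (Srebro et al., 2011). The general lower bounds for *optimization*, however, are in terms of statistical, non-sequential complexity (Sridharan, 2012). That complexity can remain bounded while the online complexity tends to infinity.

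### 1.1 Contributions

We answer the question at every fixed accuracy. The answer depends on whether the optimizer may randomize.

First, deterministic convex optimization is essentially as hard as online learning in every geometry (Theorem 3). The proof turns an online adversary into a single convex function. It rests on a regularity lemma for vector-valued Markov chains with few states (Lemma 4).

Second, randomized methods need at least the cube root of the online complexity (Theorem 5).

Third, we give a randomized algorithm for $\tau$-star-convex functions (Theorem 6) that attains the cube root on the path polytope of a binary tree (Corollary 7). On the unit ball of a suitable norm on $\mathbb R^d$, it uses about $d^{1/3}$ queries, while deterministic methods need about $d^{1/2}$ (Corollary 8). To our knowledge, no polynomial gain from randomization was known for first-order Lipschitz convex minimization in a fixed, known geometry.

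### 1.2 Notation and definitions

A *geometry* consists of a norm $\|\cdot\|$ on $\mathbb R^d$ and a non-empty compact convex set $\mathcal X$. We scale $\mathcal X$ to lie in the unit ball, and write $\mathcal G$ for the unit ball of the dual norm $\|\cdot\|_*$.

A seminorm is *Hilbertian* if its square is a quadratic form. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs. A *tree* is a sequence $g_t=g_t(\sigma_1,\dots,\sigma_{t-1})\in\mathcal G$. We write $g_{1:t}=\sum_{i\le t}g_i$. The letter $C$ denotes a universal constant.

## 2. Problem setting: optimization in a general geometry

An *instance* is a $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ together with a measurable map $g:\mathbb R^d\to\mathcal G$ that equals $\nabla f$ almost everywhere. A query at any $x\in\mathbb R^d$ returns $(f(x),g(x))$.

The instance is *convex* if $f$ is convex and $g(x)\in\partial f(x)$ for all $x$. For $\tau\in(0,1]$, it is *$\tau$-star-convex* if some minimizer $x^*$ of $f$ over $\mathcal X$ satisfies
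$$\tau\,(f(x)-f(x^*))\le\langle g(x),x-x^*\rangle\qquad\text{for all }x. \tag{1}$$
Convex instances are $1$-star-convex.

An algorithm must output $\hat x\in\mathcal X$ with $f(\hat x)\le f(x^*)+\varepsilon$. Let $\mathrm{Det}(\varepsilon)$ be the smallest query budget with which a deterministic algorithm does so on every convex instance. Define $\mathrm{Rand}(\varepsilon)$ likewise for randomized algorithms that succeed with probability at least $1/2$. We write $\mathrm{Det}_\tau$ and $\mathrm{Rand}_\tau$ for $\tau$-star-convex instances. The geometry is known to the algorithm, and only queries are counted.

### 2.1 From regret to optimization

Let $V_N$ be the minimax regret over $N$ rounds, with actions in $\mathcal X$ and linear losses in $\mathcal G$. The *online complexity* is
$$H(\varepsilon)=\min\{N\ge1:\ V_N\le\varepsilon N\}.$$
Feed the vectors $g(x_t)$ to a minimax learner and return its best iterate. By (1),
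$$\mathrm{Rand}(\varepsilon)\le \mathrm{Det}(\varepsilon)\le \mathrm{Det}_1(\varepsilon)\le H(\varepsilon),\qquad \mathrm{Det}_\tau(\varepsilon)\le H(\tau\varepsilon). \tag{2}$$

Up to a constant in the accuracy, the learner can be FTRL. The next statement is a fixed-accuracy form of the construction of Srebro et al. (2011).

**Proposition 1.** *Let $N=H(\varepsilon)$. There is a convex regularizer $q$ such that the iterates $x_t\in\arg\min_{x\in\mathcal X}\langle g_{1:t-1},x\rangle+q(x)$ have regret at most $3\varepsilon N$ after $N$ rounds.*

### 2.2 From regret to hard instances

Both lower bounds start from the following lemma. It supplies linear functions that are all negative at a common point, although each is nearly zero at any point chosen in advance.

**Lemma 2 (Block extraction).** *Let $\varepsilon\in(0,1]$, let $k,\Lambda\ge1$ be integers, and put $L=4\log(25/\varepsilon)$. Suppose $H(\varepsilon)>1024\,k\Lambda/\varepsilon^2$. Then there are $u\in(\varepsilon/16,1]$, a tree, and fixed disjoint time intervals $I_1<\dots<I_k$ of length $s=\Lambda/u^2$ with the following property. For*
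$$\xi_i=-\frac1s\sum_{t\in I_i}\sigma_tg_t,$$
*the event $\mathcal E=\{\exists\bar x\in\mathcal X:\ \langle\xi_i,\bar x\rangle\le-u\text{ for all }i\}$ has probability at least $e^{-kL}$.*

Proposition 1 and Lemma 2 are proved in Appendix A.

## 3. Deterministic algorithms: FTRL is nearly optimal

**Theorem 3 (Deterministic optimality of online learning).** *In every geometry and for every $\varepsilon\in(0,1]$, with $Q=\mathrm{Det}(\varepsilon/200)+3$,*
$$H(\varepsilon)\le\frac{\log(25/\varepsilon)}{\varepsilon^2}\;Q\,\exp\!\Big(C\sqrt{\log Q\,\log\log Q}\Big).$$

**Remark 1.** The power $\varepsilon^{-2}$ cannot be improved. On $[-1,1]$, we have $H(\varepsilon)=\Theta(\varepsilon^{-2})$, while bisection uses $O(\log(1/\varepsilon))$ queries.

The proof is in Appendix C. The adversary answers each query by adding an affine piece whose slope is close to one of the $\xi_i$. Convexity requires the new piece to stay below the reported values at all earlier queries. Lowering each piece by a fixed amount achieves this, but loses a polynomial factor.

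We instead tilt each piece optimally. By duality, the accumulated loss is the value of a Markov chain that moves backward through the queries. The next lemma shows that the steps of any such chain lie close to low-dimensional subspaces. On those subspaces, $\xi_i$ is uniformly small.

**Lemma 4 (Regularity of chains with few states).** *Let $T=\lambda^K$ for integers $\lambda\ge2$ and $K\ge1$. Let $z_0=0$ and $\|z_1\|,\dots,\|z_T\|\le4$. Consider a Markov chain that moves from $y\ge1$ to $r<y$ with probability $w_y(r)$ and stops at $0$. For each $y\ge1$, let $|\cdot|_y\le\|\cdot\|$ be a Hilbertian seminorm with associated distance $\mathrm{dist}_y$. Define*
$$\mu_y=\sum_r w_y(r)z_r-z_y,\qquad \theta_y(m)=\inf_{\dim F\le m}\ \sum_r w_y(r)\,\mathrm{dist}_y(z_r,F),$$
*where $F$ ranges over linear subspaces. Then, from any initial state, with sums over the visited states $y\ge1$,*
$$\mathbb E\sum_y\theta_y(K\lambda)\le(20\log T)^K\Big(1+\mathbb E\sum_y\|\mu_y\|\Big).$$

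The lemma is proved in Appendix B.

## 4. Randomized algorithms

The function built for Theorem 3 depends on the queries, so that argument does not apply to randomized algorithms. For them we have the following bound, proved in Appendix D.

**Theorem 5 (Cube-root lower bound).** *In every geometry and for every $\varepsilon\in(0,1]$,*
$$H(\varepsilon)\le C\,\frac{\log(25/\varepsilon)}{\varepsilon^2}\,\big(1+\mathrm{Rand}(\varepsilon/200)\big)^3.$$

The algorithm below will show that the exponent $3$ is correct.

### 4.1 The algorithm: smoothed accelerated MD

Let $D>0$ be the Euclidean diameter of $\mathcal X$, and let $\Gamma=\max_{z\in[-1,1]^d}\|z\|$. Define the ordinary, non-sequential Rademacher complexity
$$\mathfrak r_m=\sup_{g_1,\dots,g_m\in\mathcal G}\ \mathbb E\max_{x\in\mathcal X}\Big|\frac1m\sum_{i=1}^m\sigma_i\langle g_i,x\rangle\Big|.$$

The parameters are a smoothing radius $a$, a batch size $m$, and a number of rounds $N$. Put $h=a/\Gamma$ and $\eta=\tau hD/(8\pi\sqrt N)$. Let $Z$ have independent coordinates with density $h^{-1}\cos^2(\pi z/(2h))$ on $[-h,h]$, so that $\|Z\|\le a$.

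Start from any $x_0=u_0\in\mathcal X$. For $t=1,\dots,N$:

1. Define $\phi_t(s;u)=u+\big(\tfrac{t-1}{s}\big)^{2/\tau}(x_{t-1}-u)$ for $s\in(t-1,t]$.
2. Let $\hat g_t$ be the average of $m$ independent copies of $g(\phi_t(S;u_{t-1})+Z)$. Here $S$ is independent of $Z$ and has density $2s/(2t-1)$ on $(t-1,t]$.
3. Let $u_t$ be the Euclidean projection of $u_{t-1}-\eta(2t-1)\hat g_t$ onto $\mathcal X$, and set $x_t=\phi_t(t;u_t)$.

The output is $x_N\in\mathcal X$.

### 4.2 Analysis

**Theorem 6.** *On every $\tau$-star-convex instance,*
$$\mathbb E f(x_N)-f(x^*)\le\frac{2a+4\mathfrak r_m}{\tau}+\frac{8\pi\,\Gamma D}{\tau^2aN^{3/2}}.$$
*In particular, if $\mathfrak r_m\le\tau\varepsilon/32$, then*
$$\mathrm{Rand}_\tau(\varepsilon)\le m\left\lceil\Big(\frac{512\pi\,\Gamma D}{\tau^3\varepsilon^2}\Big)^{2/3}\right\rceil.$$

The proof is in Appendix E. Since $f$ is fixed, the gradients within a batch are independent. Their error is therefore governed by $\mathfrak r_m$, which can be far smaller than $V_m/m$.

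## 5. Applications: the power of randomization

**Corollary 7 (The cube root is attained).** *For each $n$ there is a geometry such that, for every fixed $\varepsilon\le1/800$ and $\tau\in(0,1]$, as $n\to\infty$,*
$$H(\varepsilon)=\Theta(n),\qquad \mathrm{Det}(\varepsilon)=n^{1-o(1)},\qquad \mathrm{Rand}(\varepsilon)=\Theta(n^{1/3}),\qquad \mathrm{Rand}_\tau(\varepsilon)=O(n^{1/3}).$$

*Proof.* Index the coordinates by the non-root nodes of the complete binary tree of depth $n$. Let $\mathcal X$ be the convex hull of the indicators of root-to-leaf paths, and use the norm $\ell_\infty$. Then $\Gamma=1$ and $D\le\sqrt{2n}$.

An online adversary walks down a uniformly random path. On moving to a node $v$ with sibling $v'$, it plays the loss $(e_{v'}-e_v)/2$. The learner's expected loss is zero, while the path has loss $-1/2$ in each round. Hence $H(1/4)>n$. Online gradient descent gives $H(\varepsilon)\le\lceil2n/\varepsilon^2\rceil$.

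By convexity, the supremum defining $\mathfrak r_m$ is attained at vectors $g_i=\pm e_{v_i}$. The set of nodes $v_i$ on a path is determined by the deepest of them, so there are at most $m+1$ such sets. The finite-class bound gives $\mathfrak r_m\le\sqrt{2\log(2m+2)/m}$, independently of $n$. Now apply (2) and Theorems 3, 5 and 6. ∎

In this example the dimension is exponential in $n$, and $\mathcal X$ is not the unit ball. Neither feature is needed for a polynomial separation.

**Corollary 8 (Separation on a unit ball).** *For every $\beta>0$ there is a sequence of normed spaces, of dimensions $d\to\infty$, with the following property. When $\mathcal X$ is the unit ball, for all fixed $\tau,\varepsilon\in(0,1]$ and all large $d$ in the sequence,*
$$\mathrm{Det}(1/800)\ge d^{1/2-\beta},\qquad \mathrm{Rand}_\tau(\varepsilon)\le d^{1/3+\beta}.$$

The proof is in Appendix F. Although randomization changes the cost, (2) and Theorem 5 show that it does not change which problems have dimension-free complexity.

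**Corollary 9.** *Consider any family of geometries. If one of $H$, $\mathrm{Det}$, $\mathrm{Rand}$, $\mathrm{Det}_1$, $\mathrm{Rand}_1$ is bounded over the family at each accuracy, then so are all five, and so is $\mathrm{Det}_\tau$ for every $\tau$.*

## 6. Discussion

### 6.1 Comparison to work on the optimality of MD

Srebro et al. (2011) and Gatmiry et al. (2024) compare MD and FTRL with other online learners. Sridharan (2012) bounds oracle complexity from below by the fat-shattering dimension, which gives optimality for optimization when the statistical and sequential complexities agree. In Corollary 7 the statistical complexity is bounded, so that lower bound does not grow with $n$.

Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) improve on online-to-batch rates in non-dual geometries. The former give upper bounds in terms of the sequential fat-shattering dimension. Their gains concern the dependence on $\varepsilon$, and are consistent with Remark 1. Theorems 3 and 5 give sequential *lower* bounds in every geometry.

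### 6.2 Origin of the techniques

The function used for Theorem 5, and its cube-root balance, follow Nemirovski's (1994) lower bound for parallel algorithms. We replace his independent directions by martingale blocks.

The algorithm combines several known ideas:

- randomized smoothing (Duchi et al., 2012);
- acceleration with inexact gradients (d'Aspremont, 2008);
- anytime online-to-batch conversion (Cutkosky, 2019);
- the forward-regret bound of Joulani et al. (2017), with its negative terms retained;
- sampling along the trajectory as a substitute for convexity (Cutkosky et al., 2023; Wang and Wibisono, 2023).

Bubeck et al. (2019) obtained a related exponent $2/3$ for the number of parallel rounds. Here we count every query.

Lemma 4 is in the spirit of entropy methods for harmonic functions (Benjamini et al., 2015). We are not aware of an earlier form of it.

## 7. Conclusion and future work

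At fixed accuracy, online learning determines the deterministic complexity of convex and star-convex optimization up to a subpolynomial factor and a constant change in accuracy. Randomization can reduce this complexity to its cube root, and no further.

Our bounds do not determine the exact dependence on $\varepsilon$ in each geometry, and the regularizer of Proposition 1 need not be efficiently computable. It also remains open whether the subpolynomial factor in Theorem 3 is needed, and whether the full cubic gap occurs on unit balls.

## Appendix A. Proofs for Section 2

Let $h_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$, and let $S_N$ be the supremum over trees of $\mathbb E\,h_{\mathcal X}(\sum_{t\le N}\sigma_tg_t)$. We use
$$S_N\le V_N\le2S_N. \tag{3}$$
The first inequality follows by playing the losses $-\sigma_tg_t$. The second is the sequential symmetrization theorem of Rakhlin et al. (2015). It applies to deterministic learners because the losses are linear and $\mathcal X$ is convex.

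**Proof of Proposition 1.** Define
$$\Phi(\theta)=\sup\ \mathbb E\Big[h_{\mathcal X}\Big(\theta+\sum_{t\le\nu}\sigma_tg_t\Big)-\varepsilon\nu\Big],$$
where the supremum is over trees and bounded stopping times $\nu\ge0$. This function is convex.

Split the sum into $\lceil\nu/N\rceil$ groups of $N$ rounds, padding with zeros. By (3), each group that starts has conditional expected $h_{\mathcal X}$-value at most $\varepsilon N$. Subadditivity gives $h_{\mathcal X}\le\Phi\le h_{\mathcal X}+\varepsilon N$. Hence the conjugate $q=\Phi^*$ has domain $\mathcal X$, and $x_t\in\partial\Phi(-g_{1:t-1})$.

Prepending one step shows that $\Phi(\theta+g)+\Phi(\theta-g)\le2\Phi(\theta)+2\varepsilon$ for $g\in\mathcal G$. With the subgradient inequality, this yields
$$\Phi(-g_{1:t})\le\Phi(-g_{1:t-1})-\langle g_t,x_t\rangle+2\varepsilon.$$
Summing bounds the regret by $\Phi(0)+2\varepsilon N\le3\varepsilon N$. ∎

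**Proof of Lemma 2.** Choose $u_0=2^{-J}\in(\varepsilon/16,\varepsilon/8]$. For $0\le j\le J$, put $u_j=2^ju_0$ and $s_j=\Lambda/u_j^2$. Let $N=4ks_0$, so that $N<H(\varepsilon)$.

By (3), there is a tree for which $M=h_{\mathcal X}(\sum_{t\le N}\sigma_tg_t)$ has mean greater than $4u_0N$. Since $M\le N$, we have $\mathbb P(M>2u_0N)\ge\varepsilon/8$.

On this event, let $\bar x$ attain $M$. At level $j$, partition time into consecutive intervals of length $s_j$. Call such an interval *heavy* if the average of $\sigma_t\langle g_t,\bar x\rangle$ over it is at least $u_j$.

Suppose that every level has fewer than $k$ heavy intervals. Starting at level $0$, repeatedly split each heavy interval of level $j<J$ into its four subintervals. In the resulting partition:

- the non-heavy intervals of level $0$ contribute at most $u_0N$ to $M$;
- those of level $j+1$ contribute at most $ks_ju_{j+1}=2k\Lambda/u_j$;
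- the heavy intervals of level $J$ contribute at most $k\Lambda$.

Thus $M\le u_0N+4k\Lambda/u_0=2u_0N$, a contradiction.

So some level has $k$ heavy intervals. There are at most $16/\varepsilon$ levels, each with at most $(4e/u_0^2)^k\le(2784/\varepsilon^2)^k$ choices of $k$ intervals. One fixed choice therefore consists of heavy intervals with probability at least
$$\frac{\varepsilon^2}{128}\Big(\frac{\varepsilon^2}{2784}\Big)^k\ge(\varepsilon/25)^{4k}.\qquad∎$$

## Appendix B. Proof of Lemma 4

We need two elementary facts.

**Lemma 10.** *Let $|\cdot|$ be Hilbertian, let $|e_j|\le c_j$, and let $p_j\ge0$, for finitely many $j$. There is a subspace $F$ of dimension at most $\lambda$ such that, for all $q_j\ge0$,*
$$\mathrm{dist}\Big(\sum_jq_je_j,F\Big)\le2\sum_jc_j(\sqrt{q_j}-\sqrt{p_j})^2+\frac1\lambda\sum_jc_jp_j.$$

*Proof.* Discard the indices with $c_j=0$. Put $P=\sum_jc_jp_j$ and $b_j=\sqrt{c_j}(\sqrt{q_j}-\sqrt{p_j})$.

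The operator $Mv=\sum_j\sqrt{p_j/c_j}\,v_je_j$ has squared Hilbert–Schmidt norm at most $P$. Its $\lambda$-th singular value is therefore at most $\sqrt{P/\lambda}$. Let $F$ be spanned by $\sum_jp_je_j$ and the images of the first $\lambda-1$ right singular vectors. We have
$$\sum_j(q_j-p_j)e_j=\sum_j(\sqrt{q_j}-\sqrt{p_j})^2e_j+2Mb.$$
So the distance is at most $\|b\|_2^2+2\|b\|_2\sqrt{P/\lambda}\le2\|b\|_2^2+P/\lambda$. ∎

**Lemma 11.** *Let $(U_i)$ be a $[0,1]$-valued supermartingale with deterministic $U_0$. For every $\zeta\in(0,1)$,*
$$\sum_i\mathbb E\big(\sqrt{U_i}-\sqrt{U_{i-1}}\big)^2\le U_0\log(1/\zeta)+\zeta.$$

*Proof.* Let $\psi(p)=p\log p-p$, which is non-positive on $[0,1]$. From $\log v\le v-1$ we obtain, for $p>0$,
$$(\sqrt q-\sqrt p)^2\le q\log(q/p)-q+p=\psi(q)-\psi(p)+(q-p)\log(1/p).$$
Take $p=U_{i-1}$ and $q=U_i$. The last term has non-positive conditional mean, and $U_{i-1}=0$ forces $U_i=0$. Telescoping bounds the sum by $-\psi(U_0)$. The claimed bound is the tangent of the concave function $-\psi$ at $\zeta$. ∎

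**Proof of Lemma 4.** Put $\zeta=1/(32T^3)$ and $A_0=2+2\log(1/\zeta)\le20\log T$. We prove the following by induction on $h$, for all families of Hilbertian seminorms $|\cdot|_y\le\|\cdot\|$.

> **Claim.** Let $0\le a<b\le T$ with $b-a=\lambda^h$. Suppose that numbers $c_r\in[0,8]$ satisfy $|z_r|_y\le c_r$ for all $r\le a$ and $y\in(a,b]$. Start the chain at $x\le b$, and stop it at the first state $Y\le a$. Let $W=\mathbb E[c_Y+\sum_y\|\mu_y\|]$, with sums over visited states in $(a,b]$. Then
> $$\mathbb E\sum_y\theta_y(h\lambda)\le A_0^h\big(W+h\lambda^h/T^2\big).$$

The lemma is the case $h=K$, $a=0$, $c_0=0$. For $h=0$, only $y=b$ can contribute, and $\theta_b(0)\le\sum_rw_b(r)c_r$. Now let $h\ge1$.

*Step 1: a representation of the points.* Put $e_j=z_j$ for $j\le a$. For $j\in(a,b]$, put $e_j=-\mu_j$ and $c_j=\|\mu_j\|\le8$. Let $G(r,j)$ be the probability that the stopped chain started at $r$ visits $j$. Telescoping the expected increments of $z$ gives
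$$z_r=\sum_jG(r,j)e_j\quad(r\le b),\qquad\text{and also}\qquad W=\sum_jG(x,j)c_j.$$

For $0\le i\le\lambda$, let $b_i=b-i\lambda^{h-1}$, and let $Y_i$ be the first state at most $b_i$. Each $G(\cdot,j)$ is superharmonic for the stopped chain. Hence $(G(Y_i,j))_i$ is a $[0,1]$-valued supermartingale.

*Step 2: passing to a subinterval.* Fix $i\ge1$ and condition on $Y_{i-1}$. For each $y\in(b_i,b_{i-1}]$, apply Lemma 10 to $|\cdot|_y$ with $p_j=G(Y_{i-1},j)$. This gives a subspace $F_y$ of dimension at most $\lambda$. The seminorm $|\cdot|'_y=\mathrm{dist}_y(\cdot,F_y)$ is Hilbertian and at most $\|\cdot\|$. For $r\le b_i$, it satisfies $|z_r|'_y\le c'_r$, where
$$c'_r=\min\Big\{8,\ 2\sum_jc_j\big(\sqrt{G(r,j)}-\sqrt{G(Y_{i-1},j)}\big)^2+\frac1\lambda\sum_jc_jG(Y_{i-1},j)\Big\}.$$

The subspace depends on $y$, but this bound does not. We may therefore apply the induction hypothesis on $(b_i,b_{i-1}]$, with the new seminorms and weights and with initial state $Y_{i-1}$. Write $\theta'_y$ and $W_i$ for the corresponding quantities. Adding $F_y$ to a subspace shows that $\theta_y(h\lambda)\le\theta'_y((h-1)\lambda)$. By the strong Markov property,
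$$\mathbb E\sum_y\theta_y(h\lambda)\le A_0^{h-1}\Big(\sum_{i=1}^\lambda\mathbb EW_i+(h-1)\lambda^h/T^2\Big). \tag{4}$$

*Step 3: summing the weights.* The drift terms in the $W_i$ have total expectation at most $W$. So do the terms with coefficient $1/\lambda$, by the supermartingale property. Applying Lemma 11 for each $j$ to the remaining terms gives
$$\sum_i\mathbb EW_i\le2W+2\sum_jc_j\big(G(x,j)\log(1/\zeta)+\zeta\big)\le A_0W+T^{-2}.$$
Substituting in (4) proves the claim. ∎

## Appendix C. Proof of Theorem 3

Both lower bounds use instances of the form
$$f(x)=\max\big\{\|x\|-2,\ \ell_1(x)/3,\ \ell_2(x)/3,\dots\big\}. \tag{5}$$
Here the finitely many $\ell_i$ are affine, satisfy $\ell_i(0)\le0$, and have slopes of dual norm at most $3/2$. The oracle returns a fixed subgradient of the first term attaining the maximum. This is a convex instance. For $\|x\|>4$, the first term is strictly largest, so the answer does not depend on the $\ell_i$. On $\mathcal X$, the first term is at most $-1$.

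We also use a weighted form of barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 12.** *Fix a seminorm, finitely many points $z_r$, and a subspace $F$ with $\dim F\le m$. Some subspace $F'$ spanned by at most $m$ of the points satisfies $\mathrm{dist}(z_r,F')\le(m+1)\,\mathrm{dist}(z_r,F)$ for all $r$.*

*Proof.* Let $a_r\in F$ be nearest to $z_r$. For $\delta>0$, put $d_r=\mathrm{dist}(z_r,F)+\delta$. Among the vectors $a_r/d_r$, choose a basis of their span of maximal volume, with indices $r_i$. By Cramer's rule, $a_r=\sum_ib_i(d_r/d_{r_i})a_{r_i}$ with $|b_i|\le1$. Replacing each $a$ by the corresponding $z$ incurs error at most $(m+1)d_r$. Let $\delta\to0$ along a sequence on which the chosen indices are constant. ∎

**Parameters.** Let $K=\lceil\sqrt{\log Q/\log\log Q}\rceil$, $\lambda=\lceil Q^{1/K}\rceil$ and $T=\lambda^K\in[Q,2^KQ]$. With $L$ as in Lemma 2, put
$$m=K\lambda,\qquad A=(20\log T)^K,\qquad B=4(m+2)\log(T+1)+4L+4,$$
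$$\Lambda=\big\lceil32B\,(1+(m+1)A)^2\big\rceil,\qquad k=2T.$$
Then $k\Lambda\le LQ\exp(O(\sqrt{\log Q\log\log Q}))$. It suffices to show that $H(\varepsilon)\le1024k\Lambda/\varepsilon^2$.

Suppose otherwise, and take the blocks of Lemma 2. Set $\alpha=u/4$ and $\kappa=\sqrt{2B/s}$, so that
$$\kappa\,(1+(m+1)A)\le\alpha. \tag{6}$$

Fix a deterministic algorithm with $\mathrm{Det}(\varepsilon/200)$ queries and accuracy $\varepsilon/200$. Answer its queries of norm greater than $4$ using $\|x\|-2$. Call the other queries $z_1,z_2,\dots$, and treat the output as one more such query. There are at most $T$ of these points. Put $z_0=0$ and $v_0=0$.

**Step 1: testing a block.** Suppose that $z_t$ awaits an answer. Let $I$ be the next unused block, with vector $\xi$.

Take an Auerbach basis of $E=\mathrm{span}(z_1,\dots,z_t)$, and extend its coordinate functionals to elements of $\mathcal G$. Let $|z|_\circ$ be their root mean square at $z$, or zero if $E=\{0\}$. Then $|z|_\circ\le\|z\|$ everywhere, and $\|z\|\le T|z|_\circ$ on $E$. Define
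$$|z|^2=\frac12|z|_\circ^2+\frac1{2s}\sum_{i\in I}\langle g_i,z\rangle^2\ \le\ \|z\|^2.$$
*Accept* the block if
$$|\langle\xi,z\rangle|\le\kappa|z|\quad\text{on every subspace spanned by at most }m+2\text{ of }z_1,\dots,z_t. \tag{7}$$
Otherwise, try the next block.

We use the self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1). For predictable vectors $X_i$, let $\Sigma=sI+\sum_iX_iX_i^\top$. Then, with probability at least $1-p$,
$$\Big\|\sum_i\sigma_iX_i\Big\|_{\Sigma^{-1}}^2\le\log\det(\Sigma/s)+2\log(1/p).$$
Apply this to the restrictions of the $g_i$ to one subspace in (7), in a $|\cdot|_\circ$-orthonormal basis. Then $\|X_i\|_2\le T$ and $z^\top\Sigma z=2s|z|^2$. For $p=e^{-2L-2}(T+1)^{-(m+2)}$, the right side is at most $B$. Cauchy–Schwarz then gives (7) on that subspace.

There are at most $(T+1)^{m+2}$ subspaces, all determined before the block begins. So each rejection has conditional probability at most $e^{-2L-2}$.

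**Step 2: answering the query.** Rename the accepted vector $\xi_t$ and its seminorm $|\cdot|_t$. Define
$$v_t=\max_{\|\gamma\|_*\le\alpha}\ \min_{0\le r<t}\ \big(v_r-\langle\xi_t+\gamma,\,z_r-z_t\rangle\big). \tag{8}$$
For a maximizer $\gamma_t$, let $\ell_t(x)=v_t+\langle\xi_t+\gamma_t,x-z_t\rangle$. Answer using (5) with the pieces built so far.

By (8), we have $\ell_t(0)\le0$ and $\ell_t(z_r)\le v_r=\ell_r(z_r)$ for $1\le r<t$. Thus later pieces never change an earlier answer.

Running out of blocks requires more than $T$ rejections. This has probability at most $4^Te^{-(2L+2)T}<e^{-kL}\le\mathbb P(\mathcal E)$. Fix signs for which $\mathcal E$ holds and the construction finishes.

**Step 3: the values stay high.** By the minimax theorem applied to (8), there is a probability vector $w_y$ on $\{0,\dots,y-1\}$ such that
$$v_y=\sum_rw_y(r)v_r+\alpha\|\mu_y\|-\langle\xi_y,\mu_y\rangle,\qquad\mu_y=\sum_rw_y(r)z_r-z_y.$$
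These vectors define a chain as in Lemma 4, padded with unvisited states if necessary. Starting it at $t$ gives
$$v_t=\mathbb E\sum_y\big(\alpha\|\mu_y\|-\langle\xi_y,\mu_y\rangle\big). \tag{9}$$

Fix $y$ and a subspace $F$ of dimension at most $m$. Apply Lemma 12 to $z_0,\dots,z_{y-1}$ to obtain $F'$. Within $\mathrm{span}(z_1,\dots,z_y)$, let $\Pi$ be the $|\cdot|_y$-orthogonal projection onto $F'+\mathbb Rz_y$. Then
$$\mu_y=\Pi\mu_y+\sum_rw_y(r)(z_r-\Pi z_r).$$
Inequality (7) applies to $\Pi\mu_y$ and to each $z_r-\Pi z_r$. Taking the infimum over $F$ yields
$$\langle\xi_y,\mu_y\rangle\le\kappa\|\mu_y\|+\kappa(m+1)\theta_y(m).$$
Put $W=\mathbb E\sum_y\|\mu_y\|$. By (9), Lemma 4 and (6),
$$v_t\ge(\alpha-\kappa)W-\kappa(m+1)A(1+W)\ge-\alpha.$$

**Step 4: the error.** The output is one of the $z_t$, so its value is at least $-\alpha/3=-u/12$. The point $\bar x$ from $\mathcal E$ satisfies $\ell_t(\bar x)\le-u+\alpha$ for every $t$, so $f(\bar x)\le-u/4$. The error is at least $u/6>\varepsilon/200$, a contradiction. ∎

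## Appendix D. Proof of Theorem 5

Let $Q=\mathrm{Rand}(\varepsilon/200)$, $k=4(Q+1)$ and $\Lambda=\lceil1024k^2(L+2)\rceil$. Suppose that $H(\varepsilon)>1024k\Lambda/\varepsilon^2$, and take the blocks of Lemma 2. Use (5) with
$$\ell_i(x)=\langle\xi_i,x\rangle-i\Delta,\qquad\Delta=\frac u{2k},\qquad i=1,\dots,k.$$
On $\mathcal E$, we have $\min_{\mathcal X}f\le-u/3$. Since $\varepsilon/200\le u/12$, success on $\mathcal E$ implies
$$\langle\xi_k,\hat x\rangle\le-u/4. \tag{10}$$

Fix the algorithm's random seed. Let $i_r$ be the index of the piece returned at query $r$, with $i_r=0$ for the term $\|x\|-2$. Define $p_0=0$ and $p_r=\max\{p_{r-1}+1,i_r\}$. Stop this sequence when $p_r>k/2$ or $r=Q$. It is strictly increasing and at most $k$, so there are at most $2^k$ possible sequences.

Fix one possible sequence. Simulate the algorithm, answering query $r$ with only the pieces of index at most $p_r$. The simulated query $x_r$ depends only on the signs up to the end of block $p_{r-1}$. Whenever the fixed sequence is the true one, the simulation agrees with the true run up to the stopping point. There are two cases.

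*Case 1: the sequence ends above $k/2$.* Put $e_r=p_r-p_{r-1}-1$, so that $\sum_re_r\ge k/4$. If the sequence occurs, then for each $r$ with $e_r\ge1$,
$$\|x_r\|\le4\qquad\text{and}\qquad\langle\xi_{p_r}-\xi_{p_{r-1}+1},x_r\rangle\ge e_r\Delta.$$
This event is determined by the end of block $p_r$. Given the signs up to the end of block $p_{r-1}$, the inner product is a sum of $2s$ martingale differences, each bounded by $4/s$. By Azuma's inequality, the event has conditional probability at most
$$\exp(-se_r^2\Delta^2/64)\le\exp\big(-\Lambda e_r/(256k^2)\big).$$
Multiplying these bounds, the sequence has probability at most $\exp(-\Lambda/(1024k))$.

*Case 2: the sequence ends at or below $k/2$.* The simulated output is determined before block $k$ and has norm at most $1$. By Azuma's inequality, it satisfies (10) with probability at most $e^{-\Lambda/32}\le\exp(-\Lambda/(1024k))$.

Summing over sequences and averaging over the seed gives
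$$\mathbb P(\mathcal E\text{ and success})\le2^ke^{-k(L+2)}<\mathbb P(\mathcal E)/2.$$
This contradicts success with probability at least $1/2$ on every instance. Hence $H(\varepsilon)\le1024k\Lambda/\varepsilon^2$. ∎

## Appendix E. Proof of Theorem 6

Let $F(x)=\mathbb Ef(x+Z)$ and $f^*=f(x^*)$. Then $F$ is continuously differentiable, $|F-f|\le a$, and $\nabla F(x)=\mathbb Eg(x+Z)$. Averaging (1) gives
$$\tau(F(x)-f^*)\le\langle\nabla F(x),x-x^*\rangle+a. \tag{11}$$

Let $p$ be the density of $Z$, which is continuously differentiable. The coordinates of $\nabla\log p(Z)$ are independent, with mean zero and variance $\pi^2/h^2$. Since $\|g\|_*\le1$,
$$\|\nabla F(x)-\nabla F(y)\|_*\le\int|p(z-x)-p(z-y)|\,dz\le\mathbb E|\langle\nabla\log p(Z),x-y\rangle|\le\frac\pi h\|x-y\|_2. \tag{12}$$

On $(t-1,t]$, the curve $x(s)=\phi_t(s;u_t)$ satisfies $x'(s)=\frac2{\tau s}(u_t-x(s))$. By (11),
$$\tau\frac d{ds}\Big[s^2\big(F(x(s))-f^*\big)\Big]\le2s\big(\langle\nabla F(x(s)),u_t-x^*\rangle+a\big).$$
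Put $\omega_t=2t-1$ and $b_t(u)=\mathbb E_S\nabla F(\phi_t(S;u))$. Integrating over $(0,N]$ gives
$$\tau N^2(F(x_N)-f^*)\le\sum_t\omega_t\langle b_t(u_t),u_t-x^*\rangle+N^2a. \tag{13}$$
Write $d_t=\|u_t-u_{t-1}\|_2$, and decompose
$$b_t(u_t)=\hat g_t+\big(b_t(u_{t-1})-\hat g_t\big)+\big(b_t(u_t)-b_t(u_{t-1})\big).$$

*Forward regret.* Summing the three-point inequality for the projection step gives
$$\sum_t\omega_t\langle\hat g_t,u_t-x^*\rangle\le\frac{D^2}{2\eta}-\sum_t\frac{d_t^2}{2\eta}.$$

*Sampling error.* Given the past, $\hat g_t$ averages $m$ independent elements of $\mathcal G$ with mean $b_t(u_{t-1})$. Symmetrization gives $\mathbb E\max_{x\in\mathcal X}|\langle b_t(u_{t-1})-\hat g_t,x\rangle|\le2\mathfrak r_m$. The second term therefore contributes at most $4N^2\mathfrak r_m$ in expectation.

*Prediction error.* The coefficient of $u$ in $\phi_t(s;u)$ is at most $1-(1-1/t)^{2/\tau}\le2/(\tau t)$. By (12) and $\|u_t-x^*\|\le2$,
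$$\omega_t\langle b_t(u_t)-b_t(u_{t-1}),u_t-x^*\rangle\le\frac{8\pi}{\tau h}d_t\le\frac{d_t^2}{2\eta}+\frac\eta2\Big(\frac{8\pi}{\tau h}\Big)^2.$$

The terms $d_t^2$ cancel. With our choice of $\eta$, (13) becomes
$$\tau N^2\,\mathbb E(F(x_N)-f^*)\le\frac{8\pi D\sqrt N}{\tau h}+N^2(a+4\mathfrak r_m).$$
Using $h=a/\Gamma$ and $f\le F+a$ proves the first statement. For the second, take $a=\tau\varepsilon/16$ and $N=\lceil(512\pi\Gamma D/(\tau^3\varepsilon^2))^{2/3}\rceil$. The expected error is at most $\varepsilon/2$, and Markov's inequality applies. ∎

## Appendix F. Proof of Corollary 8

**The norm.** Fix $q\ge2$. For $n\ge2$, put $\theta=n^{-2/q}$, $\delta=\theta^2/2$ and $p=\lceil4(n+1)/\delta^2\rceil$. Assign to the nodes $v$ of the binary tree of depth $n$ Euclidean unit vectors $e_v\in\mathbb R^p$ with $|\langle e_v,e_{v'}\rangle|\le\delta$ for $v\ne v'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

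Work in $(\mathbb R^p)^n$, so that $d=np=\Theta(n^{2+8/q})$. A path $P=(v_1,\dots,v_n)$ defines the point $x_P=(e_{v_1},\dots,e_{v_n})$. Let $\mathcal X$ be the convex hull of the points $\pm x_P$ and the unit ball of $\ell_q^n(\ell_2^p)$. Let $\|\cdot\|$ be the norm with unit ball $\mathcal X$. Then $D\le2\sqrt n$ and $\Gamma\le n^{1/q}\sqrt p$, so
$$\Gamma D\le2n^{1/q}\sqrt d.$$

**Online complexity.** Placing $e_v$ in the block given by the depth of $v$ produces an element of $\mathcal G$. Under the adversary of Corollary 7, the chosen path has loss at most $-(1-\delta)/2<-1/4$ per round. Hence $H(1/4)>n$, and Theorem 3 gives $\mathrm{Det}(1/800)\ge n^{1-o(1)}$.

**Statistical complexity.** We bound the contributions of the two parts of $\mathcal X$ separately. Let $q'=q/(q-1)\le2$. The set $\mathcal G$ lies in the unit ball of $\ell_{q'}^n(\ell_2^p)$. Writing $g_{ij}$ for block $j$ of $g_i$, Jensen's inequality gives
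$$\mathbb E\sum_j\Big\|\sum_i\sigma_ig_{ij}\Big\|_2^{q'}\le\sum_j\Big(\sum_i\|g_{ij}\|_2^2\Big)^{q'/2}\le m.$$
So the $\ell_q^n(\ell_2^p)$ ball contributes at most $m^{-1/q}$ to $\mathfrak r_m$.

For the points $x_P$, note that $\sum_j\|g_{ij}\|_2\le n^{1/q}$. By convexity, at the cost of a factor $n^{1/q}$, we may assume that each $g_i$ is a Euclidean unit vector in a single block.

Mark a node $v$ at the depth of that block if $|\langle g_i,e_v\rangle|>\theta$. Suppose that $g_i$ marks $j$ nodes. Summing their vectors with suitable signs gives $(j\theta)^2\le j+j^2\delta$, so $j\le2/\theta^2$.

Now replace by zero every value $\langle g_i,x_P\rangle$ of magnitude at most $\theta$. This changes the Rademacher average by at most $\theta$. The remaining vector of values is determined by the deepest marked node on $P$, so it has at most $2m/\theta^2+1$ possibilities. The finite-class bound gives
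$$\mathfrak r_m\le m^{-1/q}+n^{1/q}\left(\theta+\sqrt{\frac{2\log(4m/\theta^2+2)}m}\right).$$

For $m=\lceil n^{3/q}\rceil$, this tends to zero as $n\to\infty$. Theorem 6 then gives $\mathrm{Rand}_\tau(\varepsilon)=O(n^{4/q}d^{1/3})$ for fixed $\tau$ and $\varepsilon$. Since $n=\Theta(d^{1/(2+8/q)})$, choosing $q$ large enough in terms of $\beta$ proves both bounds. ∎
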